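# A Sharp Condition-Number Threshold for the Half-Space Step of the Subgradient Extragradient Rule on Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The subgradient extragradient rule on a Hadamard manifold requires the projection of a point U onto a half-space based at a point Z. We study this step on positive definite n × n matrices with the affine-invariant metric. We prove that there is an absolute constant κ\* ∈ (7, 225) with the following properties, where κ is a fixed bound on the ratio of the extreme eigenvalues of Z⁻¹U. The projection is single-valued for all such data, in all dimensions, if and only if κ ≤ κ\*. If κ < κ\*, it can be computed to accuracy ε in time polynomial in the input length and log(1/ε). If κ > κ\*, no polynomial-time algorithm locates a nearest point even to within δ(κ)√n, unless P = NP. The numerical value of κ\* is not determined.

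**Keywords:** subgradient extragradient rule; Hadamard manifold; half-space; positive definite matrices; computational threshold

**MSC:** 47J20; 15B48; 53C35; 68Q17; 90C26

## 1. Introduction

Let C be a nonempty closed convex subset of a Hilbert space, and let A be a monotone Lipschitz operator. The variational inequality problem (VIP) asks for $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. Korpelevich's extragradient rule [1] solves it with two projections onto C per iteration. In 2011, Censor et al. [2] replaced the second one by a projection onto a half-space, which has a closed form.

Németh [3] formulated the VIP on Hadamard manifolds. In 2021, Wang et al. [4] proposed subgradient extragradient algorithms for this problem and for systems of two such problems. Each iteration of their Algorithms 1 and 2 consists of two steps of the form

$$
\begin{cases}
\tilde z=P_C(\exp_x(-\mu Ax)),\\
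\mathcal H=\{y:\langle \exp_{\tilde z}^{-1}x-\mu Ax,\ \exp_{\tilde z}^{-1}y\rangle\le0\},\\
z=P_{\mathcal H}(\exp_x(-\mu A\tilde z)).
\end{cases}\tag{1}
$$

We compare vectors at different points by parallel transport. The set $\mathcal H$ is convex when the curvature is constant [5], but it need not be convex in general. Kristály et al. [6] proved that its defining functions are all affine only in flat space. Any extension of the results of [4] beyond constant curvature therefore faces two questions. When is z well defined, and when can it be computed?

The closest earlier results known to us are the following. Scieur et al. [7] proved that geodesic balls of restricted radius are strongly convex in normal coordinates based at their points. Hirai et al. [8] gave dimension-free estimates for the third covariant derivative of the squared distance on positive definite matrices. Lai et al. [9] proved that minimizing a general quadratic polynomial over these matrices is NP-hard, a statement in which the metric plays no role. None of these results decides either question.

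In this paper, we show that on positive definite matrices the two questions have the same threshold κ\* ∈ (7, 225). The parameter is a bound κ on the condition number of the projected point relative to the base point of the half-space.

- Projections are always unique exactly when κ ≤ κ\* (Theorem 1).
- For fixed κ < κ\*, they are computable in polynomial time. For κ ≤ 7, an explicit iteration converges at a linear rate independent of the dimension (Theorem 2).
- For every κ > κ\*, even an error δ(κ)√n cannot be guaranteed in polynomial time, unless P = NP (Theorem 3).

Thus a single failure of uniqueness, in any dimension, causes hardness at every larger condition number. An analogous coincidence of thresholds is known for the hard-core model, by the work of Weitz [10] and Sly [11]. Our reduction borrows the idea of generating interactions by second-order perturbation from Kempe et al. [12]. The results concern the step (1) itself and do not use the convergence theorems of [4].

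Section 2 collects the tools. Section 3 proves the three theorems and applies them to (1).

## 2. Preliminaries

Let $\mathcal S_n$ be the space of real symmetric n × n matrices. For real matrices we write $\langle X,Y\rangle=\operatorname{tr}X^TY$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$ denote the Frobenius, operator and trace norms. The positive definite matrices form a Hadamard manifold $\mathcal P_n$ with distance

$$d(X,Y)=|\log(X^{-1/2}YX^{-1/2})|.$$

Congruences are isometries, and $\exp_I$ is the matrix exponential. Parallel transport from I to X is $H\mapsto X^{1/2}HX^{1/2}$. We represent tangent vectors by their transports to I.

A congruence moves the base point of any half-space to I. Hence it suffices to project $U\in\mathcal P_n$ onto

$$\mathcal H_W=\{e^S: S\in\mathcal S_n,\ \langle W,S\rangle\le0\},\qquad 0\ne W\in\mathcal S_n .$$

This means minimizing

$$f_U(S)=\tfrac12 d(e^S,U)^2$$

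subject to $\langle W,S\rangle\le0$. We put $\operatorname{cond}U=\lambda_{\max}(U)/\lambda_{\min}(U)$. Since $I\in\mathcal H_W$, every nearest point $e^S$ satisfies $|S|\le2|\log U|$. Directly from the definition,

$$f_{e^uU}(S+tI)=f_U(S)+(t-u)(\operatorname{tr}S-\log\det U)+\tfrac n2(t-u)^2.\tag{2}$$

In particular, scaling U changes $f_U$ by an affine function.

**Proposition 1** (see [8] and [13, Chapter 6]).

*(i) In an eigenbasis of S, with eigenvalues $s_i$, the initial velocity of $t\mapsto e^{S+tH}$ has entries*
$$H_{ij}\,\frac{\sinh((s_i-s_j)/2)}{(s_i-s_j)/2}.$$
*Consequently, $|S-S'|\le d(e^S,e^{S'})\le e^R|S-S'|$ whenever $|S|,|S'|\le R$.*

*(ii) Let $G=\log(X^{-1/2}UX^{-1/2})$ have eigenvalues $g_i$. At X, the function $\frac12d(\cdot,U)^2$ has gradient −G. In an eigenbasis of G, its Hessian is $v\mapsto\sum_{i,j}\phi(g_i-g_j)v_{ij}^2$, where $\phi(x)=\frac x2\coth\frac x2$.*

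**Proposition 2** (see [14, Section 4.3]). *Suppose that a convex body is given by a weak membership oracle, a ball inside it and a ball containing it. Then a linear function can be weakly minimized over it, to accuracy ε, in oracle time polynomial in the encoding length and log(1/ε).*

For a graph with vertices 1, …, k and edge set E, and for $\theta\in[-1,1]^k$, put
$$\operatorname{cut}(\theta)=\tfrac12\sum_{ij\in E}(1-\theta_i\theta_j).$$
This function is affine in each variable, so its maximum is the size mc of a maximum cut.

**Proposition 3** (see [15,16]). *There is γ > 0 such that estimating mc to within γk is NP-hard for graphs of maximum degree at most three.*

**Lemma 1.** *Let $g:\mathbf R^N\to(-\infty,\infty]$ be lower semicontinuous, with $g(x)/|x|\to\infty$ as $|x|\to\infty$. Suppose that g is $C^2$ near $x_0$ and that its Hessian at $x_0$ is not positive semidefinite. Then $g-\langle p,\cdot\rangle$ has at least two minimizers for some p.*

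**Proof.** Let p be a subgradient at $x_0$ of the convex envelope $\bar g$. The infimum defining $\bar g(x_0)$ is attained by a finite convex combination [17, Section X.1.5]. Every point of that combination minimizes $g-\langle p,\cdot\rangle$. Their barycenter $x_0$ does not, by the assumption on the Hessian. So they are not all equal. □

## 3. Uniqueness and Complexity Criteria

**Definition 1.** *Let κ\* be the supremum of those κ ≥ 1 for which $f_U$ is convex on $\mathcal S_n$ for every n and every $U\in\mathcal P_n$ with cond U ≤ κ. An instance of the problem Proj(κ) is a pair of rational matrices (U, W), of any size, with cond U ≤ κ.*

### 3.1. The Uniqueness Threshold

Put
$$q(\kappa)=(\sqrt\kappa-1)^2\Big(\frac16+\frac1{2\sqrt\kappa}\Big).$$
This function is increasing, with q(3) < 1/4 and q(7) < 0.97.

**Lemma 2.** *Let $\psi_U(S)=f_U(S)-\frac12|S|^2$. If cond U ≤ κ, then*
$$|D^2\psi_U(S)[H,H]|\le q(\kappa)|H|^2\qquad\forall S,H\in\mathcal S_n .$$
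*If the spectrum of U lies in $[\kappa^{-1/2},\kappa^{1/2}]$, then $\psi_U$ is Lipschitz with constant $(\sqrt\kappa-1)n$.*

**Proof.** By (2), we may assume the condition on the spectrum. Put $M=U^{-1}$, $\nu=\sqrt\kappa-1$ and $F(x)=e^x/(1+e^x)$. For $0\preceq Y\preceq I$, define
$$\Psi(Y)=\log\det(I+(M-I)Y)=\log\det(I-Y+Y^{1/2}MY^{1/2}).$$
With $F_s=F(S-sI)$, we have
$$\Psi(F_s)=\log\det(I+e^{-s}Me^S)-\log\det(I+e^{-s}e^S).$$
As τ → ∞,
$$\int_{-\tau}^\tau\log(1+e^{x-s})\,ds=\tfrac12(x+\tau)^2+\tfrac{\pi^2}6+o(1).$$
Applying this to the logarithms of the eigenvalues of $Me^S$ and $e^S$ gives
$$\psi_U(S)=\lim_{\tau\to\infty}\Big(\int_{-\tau}^\tau\Psi(F_s)\,ds-\tau\log\det M\Big).\tag{3}$$

The gradient of Ψ is the symmetric matrix $K(Y)=(I+(M-I)Y)^{-1}(M-I)$, and $DK[\dot Y]=-K\dot YK$. Integrating along the segments from 0 to Y and from Y to I, we obtain
$$I-M^{-1}\preceq K(Y)\preceq M-I.$$
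Hence, with $K_0=\frac12(M-M^{-1})$,
$$\|K\|\le\nu,\qquad \|K-K_0\|\le\|\tfrac12(M+M^{-1})-I\|\le\frac{\nu^2}{2\sqrt\kappa}.\tag{4}$$

Let dots denote derivatives along S + tH at t = 0, and work in an eigenbasis of S. Then
$$(\dot F_s)_{ij}=H_{ij}\int_0^1F'(us_i+(1-u)s_j-s)\,du.$$
Since $\int F'=1$ and $\int(F')^2=1/6$, it follows that
$$\int\sum_{i,j}|(\dot F_s)_{ij}|\,ds\le n|H|,\qquad\int|\dot F_s|^2ds\le\tfrac16|H|^2.\tag{5}$$
The Lipschitz bound follows from (3)–(5).

Next we use the classical expansion $F(x)=\frac12+\sum_{l\text{ odd}}(x-\mathrm i\pi l)^{-1}$, summed symmetrically. It gives
$$\ddot F_s=2\sum_lR_lHR_lHR_l,\qquad R_l=(S-(s+\mathrm i\pi l)I)^{-1}.$$
Let $r_j$ be the diagonal entries of $R_l$. Splitting the middle factor into rank-one terms yields
$$\|R_lHR_lHR_l\|_1\le\sum_{i,j}|r_i|^2|r_j|H_{ij}^2 .$$
By Hölder's inequality,
$$\int|r_i|^2|r_j|\,ds\le\int(s^2+\pi^2l^2)^{-3/2}ds=\frac2{(\pi l)^2}.$$
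Since $\sum_{l\text{ odd}}(\pi l)^{-2}=1/4$, we get
$$\int\|\ddot F_s\|_1\,ds\le|H|^2.\tag{6}$$

Finally, $\int_{-\tau}^\tau F_s\,ds-\tau I\to S$. So $\psi_U(S)-\langle K_0,S\rangle$ is a pointwise limit of the functions $\int_{-\tau}^\tau(\Psi(F_s)-\langle K_0,F_s\rangle)\,ds$ plus constants. Their second derivatives are
$$\int_{-\tau}^\tau\big(\langle K-K_0,\ddot F_s\rangle-\operatorname{tr}(K\dot F_sK\dot F_s)\big)\,ds,\qquad K=K(F_s).$$
By (4)–(6), these are at most $q(\kappa)|H|^2$ in absolute value. The corresponding bound on second differences passes to the limit. □

**Lemma 3.** *There is $U\in\mathcal P_2$ with cond U < 225 for which $f_U$ is not convex.*

**Proof.** With the metric $d/\sqrt2$, the matrices of determinant one form a hyperbolic plane of curvature −1. A point U at distance t from I has cond $U=e^{2t}$. Take X at distance 6 from I, and U at distance 5 from X, so that the angle at X has cosine c = 0.9996. Then
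$$\cosh t=\cosh1+(1-c)\sinh5\,\sinh6<7.531<\cosh(\log15),$$
and thus cond U < 225.

Let g be half the squared distance to U, in polar coordinates (ρ, φ) about I. At X we have $g_\rho=5c$. The hyperbolic Hessian in the angular direction is
$$\frac{g_{\varphi\varphi}+\sinh\rho\cosh\rho\;g_\rho}{\sinh^2\rho}=1-c^2+5c^2\coth5 .$$
Convexity in normal coordinates would require $g_{\varphi\varphi}+\rho g_\rho\ge0$. However,
$$\frac{g_{\varphi\varphi}+\rho g_\rho}{\sinh^2\rho}=1-c^2+5c\Big(c\coth5-\coth6+\frac6{\sinh^26}\Big).$$
The right side is less than $0.0008+4.998\,(0.9997-1.00001+0.000148)<0$. □

**Theorem 1.** *We have 7 < κ\* < 225. Moreover, κ ≤ κ\* if and only if, for every n, every $U\in\mathcal P_n$ with cond U ≤ κ has a unique nearest point in every $\mathcal H_W$.*

**Proof.** The bounds follow from Lemmas 2 and 3. Suppose that cond U ≤ κ\*. Then $f_U$ is convex, being the limit of $f_{U^t}$ as t ↑ 1. If it had two minimizers in a half-space, it would be constant on a segment. Being analytic, it would then be constant on a line, which contradicts its coercivity.

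Now let κ > κ\*. Choose U with cond U ≤ κ, det U = 1 and $f_U$ not convex. By (2), the restriction of $f_U$ to traceless matrices has a negative Hessian direction at some point. For large r, the same holds for
$$g(S)=-\sqrt{(r^2-2f_U(S))/n}\qquad(\operatorname{tr}S=0),$$
which we extend by +∞ where $2f_U>r^2$. By (2), g(S) is the least t for which S + tI belongs to $\{2f_U\le r^2\}$.

Take the traceless matrix p given by Lemma 1, and put W = I/n − p. The functional $\langle W,\cdot\rangle$ attains its minimum b over $\{2f_U\le r^2\}$ at two points. It exceeds b on the open set $\{2f_U<r^2\}$. So both points minimize $f_U$ subject to $\langle W,S\rangle\le b$. Since tr W = 1, subtracting bI and exponentiating gives two nearest points to $e^{-b}U$ in $\mathcal H_W$. □

### 3.2. Computation Below the Threshold

---

**Algorithm 1:** Projection onto a half-space.

**Initialization:** Put $S_0=0$.

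**Step 1.** Compute $\log(e^{S_l/2}U^{-1}e^{S_l/2})$ in an eigenbasis of $S_l$. Multiply its entries by the factors in Proposition 1(i), which gives $\nabla f_U(S_l)$.

**Step 2.** Put $S'=S_l-\nabla f_U(S_l)$ and $S_{l+1}=S'-\max\{0,\langle W,S'\rangle\}\,W/|W|^2$.

Increase l by one and return to Step 1.

---

To reach all the way to κ\*, we deduce strong convexity from convexity at a larger condition number.

**Lemma 4.** *Let cond U ≤ κ < κ\* and $\sigma=\log(\kappa^*/\kappa)$. If R ≥ σ and $d(e^S,U)\le R$, then*
$$D^2f_U(S)[H,H]\ge\frac{\sigma}{8R}e^{-4R}|H|^2 .$$

**Proof.** Let v and w be the initial velocity and covariant acceleration of $e^{S+tH}$. Put $G=\log(e^{-S/2}Ue^{-S/2})$ and $U_r=e^{S/2}e^{rG}e^{S/2}$. By Proposition 1(ii),
$$h(r):=D^2f_{U_r}(S)[H,H]=\sum_{i,j}\phi(r(g_i-g_j))v_{ij}^2-r\langle G,w\rangle .$$
Take $r=1+\sigma/(2R)\le2$. Then $\operatorname{cond}U_r\le\kappa e^{2(r-1)R}=\kappa^*$, so h(r) ≥ 0. Hence h(1) ≥ h(1) − h(r)/r, and the acceleration cancels in this difference. For |x| ≤ 2R,
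$$\phi(x)-\frac{\phi(rx)}r=\int_1^r\frac{(x/2)^2}{\sinh^2(ux/2)}\,du\ge\frac{r-1}4e^{-4R}.$$
Since |v| ≥ |H|, the result follows. □

**Theorem 2.** *Fix κ < κ\*, let cond U ≤ κ, and let $e^{S_*}$ be the projection of U onto $\mathcal H_W$.*

*(i) If κ ≤ 7, Algorithm 1 satisfies $|S_l-S_*|\le q(\kappa)^l|S_*|$.*

*(ii) For instances of Proj(κ), a rational $\hat S$ with $d(e^{\hat S},e^{S_*})\le\varepsilon$ can be computed in time polynomial in the input length and log(1/ε).*

**Proof.** By Lemma 2, the iteration map is a q(κ)-contraction, and it fixes $S_*$. This proves (i).

For (ii), choose an integer $R\ge4|\log U|+\sigma+1$ that is polynomially bounded in the input length. The half-ball $\{|S|\le R/2,\ \langle W,S\rangle\le0\}$ contains $S_*$. On it, $f_U$ is $e^{O(R)}$-Lipschitz and, by Lemma 4, $e^{-O(R)}$-strongly convex. All matrices whose logarithms are needed have eigenvalues between $e^{-O(R)}$ and $e^{O(R)}$. So $f_U$ can be evaluated there in time polynomial in the input length and the number of digits required.

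Apply Proposition 2 to a truncated epigraph of $f_U$ over the half-ball, with accuracy $\varepsilon^2e^{-cR}$ for a large constant c. Strong convexity gives $|\hat S-S_*|\le\varepsilon e^{-R}$. Proposition 1(i) completes the proof. □

### 3.3. Hardness Above the Threshold

Fix κ > κ\*. For positive definite M and symmetric V, put
$$\Phi(M,V;S)=f_{M^{-1}}(S)-\langle V,S\rangle,$$
$$\beta(M;S)=M^{-1/2}\log(M^{1/2}e^SM^{1/2})M^{1/2}-S .$$
The matrix β need not be symmetric. It is unchanged when a multiple of I is added to S.

We have $f_{M^{-1}}(S)=\frac12d(M,e^{-S})^2$. By Proposition 1(ii), its derivative in M along $\xi^TM+M\xi$ is $2\operatorname{tr}((S+\beta)\xi)$. Thus, for fixed M and small ξ,
$$\Phi(M+\xi^TM+M\xi,\;V+\xi+\xi^T;\,S)=\Phi(M,V;S)+2\operatorname{tr}(\beta\xi)+O((1+|S|)|\xi|^2).\tag{7}$$

By Definition 1 and Lemma 1, there are m, $M_\circ\in\mathcal P_m$ and $V_\circ\in\mathcal S_m$ such that cond $M_\circ<\kappa$ and $\Phi(M_\circ,V_\circ;\cdot)$ has at least two minimizers. By (2), we may take $\det M_\circ=1$. Let Z be the compact set of minimizers, write $\beta(S)=\beta(M_\circ;S)$, and put Y = β(Z). We assume nothing further about Z: it may be connected, and its points may be degenerate.

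**Lemma 5.** *The set Y has at least two points.*

**Proof.** The matrix $M_\circ(S+\beta)$ is symmetric, so
$$[M_\circ,S]=\beta^TM_\circ-M_\circ\beta.$$
For S ∈ Z and antisymmetric Ω, the derivative of $\Phi(M_\circ,V_\circ;e^{t\Omega}Se^{-t\Omega})$ at t = 0 vanishes. Moving the conjugation onto $M_\circ$ and $V_\circ$, we find that this derivative equals $2\operatorname{tr}(\beta\Omega)-\operatorname{tr}([S,V_\circ]\Omega)$. Hence
$$[S,V_\circ]=\beta-\beta^T.$$

Suppose that β is constant on Z. Then all differences of points of Z lie in the space $\mathcal A$ of symmetric matrices commuting with $M_\circ$ and $V_\circ$. The compact group of orthogonal matrices commuting with $M_\circ$ and $V_\circ$ preserves Z. Let $\bar S$ be the average of one of its orbits in Z. Then $Z\subset\bar S+\mathcal A$.

The group contains the reflections in the eigenspaces of every $\Delta\in\mathcal A$, so $\bar S$ commutes with Δ. Therefore
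$$f_{M_\circ^{-1}}(\bar S+\Delta)=\tfrac12\big|\log(M_\circ^{1/2}e^{\bar S}M_\circ^{1/2})+\Delta\big|^2 .$$
This is strictly convex in Δ. So Z is a single point, a contradiction. □

We now couple k copies of this problem while barely changing the condition number. Let n = m(k + 2), and index blocks of size m by 0, …, k + 1. Put $(M_j,V_j)=(M_\circ,V_\circ)$ for 1 ≤ j ≤ k, and $(M_j,V_j)=(I,0)$ for j = 0, k + 1. Write $\Phi_j=\Phi(M_j,V_j;\cdot)$.

Let $\Gamma_{ij}$ (i < j) and $h_j$ be m × m matrices bounded by a fixed constant. Let B be the strictly block upper triangular matrix with blocks $B_{ij}=(j-i)\Gamma_{ij}$. Define
$$\Theta=\Lambda^{-2}B+\Lambda^{-6}\bigoplus_j h_j,\qquad J=\bigoplus_j(-jI),$$
$$M=(I+\Theta)^T\Big(\bigoplus_j M_j\Big)(I+\Theta),\qquad V=\Lambda J+\bigoplus_j V_j+\Theta+\Theta^T.\tag{8}$$
For m × m matrices $y_1,\dots,y_k$, with $y_0=y_{k+1}=0$, put
$$\mathcal E(y)=\sum_{i<j}|y_i\Gamma_{ij}-\Gamma_{ij}y_j|^2-2\sum_j\operatorname{tr}(y_jh_j).$$

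In the rest of this subsection, **O(·) may hide a fixed power of k, independent of Λ**. We take k large and $\Lambda=k^{c}$, where the integer c is sufficiently large compared with these powers. In particular, cond M tends to cond $M_\circ<\kappa$ as k → ∞. We call S a *near-minimizer* if
$$\Phi(M,V;S)\le\min\Phi(M,V;\cdot)+\Lambda^{-7}.$$

**Lemma 6.** *Every near-minimizer S satisfies $|S-\Lambda J|=O(1)$. Its diagonal blocks have the form $S_{jj}=S_j-j\Lambda I+O(\Lambda^{-1})$, where*
$$\Phi_j(S_j)\le\min\Phi_j+O(\Lambda^{-6}),\qquad \mathcal E(\beta(S_1),\dots,\beta(S_k))\ge\max_{Y^k}\mathcal E-O(\Lambda^{-1}).$$

**Proof.** *Step 1: block diagonalization.* Up to a constant, $\Phi(M,V;S)=\frac12|S-V|^2+\psi_{M^{-1}}(S)$. By Lemma 2, the last term is O(1)-Lipschitz. Comparing S with V gives $S=\Lambda J+S'$ with |S′| = O(1).

Consider antisymmetric matrices Ω with zero diagonal blocks. The map Ω ↦ [J, Ω] sends them bijectively onto the symmetric matrices with zero diagonal blocks, and its inverse has norm at most one. The off-diagonal part of $\Lambda^{-1}e^{-\Omega}Se^\Omega$ equals that of $[J,\Omega]+S'/\Lambda$, plus a remainder. This remainder vanishes at zero and is $O(\Lambda^{-1})$-Lipschitz on the ball $|\Omega|\le2|S'|/\Lambda$. The contraction principle therefore gives
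$$S=Q\Sigma Q^T,\quad Q=e^\Omega,\quad\Sigma=\bigoplus_j(S_j-j\Lambda I),\quad|\Omega|=O(\Lambda^{-1}),\quad|S_j|=O(1).\tag{9}$$
Since [Ω, Σ] has zero diagonal blocks, $S_{jj}=S_j-j\Lambda I+O(\Lambda^{-1})$.

*Step 2: separation of the blocks.* We expand Φ at an arbitrary matrix of the form (9). Write $Q^TMQ=N^T(\bigoplus D_j)N$, with N block unit upper triangular. Then |N| = O(1). Because $|S_j|\le\Lambda/4$,
$$\tilde N:=e^{-\Sigma/2}Ne^{\Sigma/2}=I+O(e^{-\Lambda/4}).$$
The matrix $e^{\Sigma/2}Q^TMQe^{\Sigma/2}$ is obtained from $e^{\Sigma/2}(\bigoplus D_j)e^{\Sigma/2}$ by congruence with $\tilde N$. This changes its distance from I by at most $d(I,\tilde N^T\tilde N)$. Let $V_j'$ be the diagonal blocks of $Q^T(V-\Lambda J)Q$. We obtain
$$\Phi(M,V;S)=\sum_j\Phi(D_j,V'_j;S_j-j\Lambda I)-\Lambda\langle Q^TJQ,\Sigma\rangle+O(\Lambda^{-7}).\tag{10}$$

*Step 3: the interaction.* Put $\eta=|\Omega|^2+\Lambda^{-8}$ and $\xi_j=\Lambda^{-2}[B,\Omega]_{jj}+\Lambda^{-6}h_j$. We claim that
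$$D_j=M_j+\xi_j^TM_j+M_j\xi_j+O(\eta),\qquad V_j'=V_j+\xi_j+\xi_j^T+O(\eta).\tag{11}$$
The second formula follows by expanding Q.

For the first, write $(I+\Theta)Q=Q'(I+\Theta)$. Then Q′ = I + O(|Ω|), and
$$Q'_{jj}=I+\Lambda^{-2}[B,\Omega]_{jj}+O(\eta).$$
The off-diagonal blocks of $Q'^T(\bigoplus M_j)Q'$ are O(|Ω|). Hence its successive Schur complements equal $Q_{jj}'^TM_jQ'_{jj}+O(|\Omega|^2)$. Congruence by the block upper triangular matrix I + Θ acts on the j-th Schur complement by congruence with $I+\Lambda^{-6}h_j$. This proves (11).

By (2),
$$\Phi(D_j,V_j';S_j-j\Lambda I)=\Phi(D_j,V_j';S_j)-j\Lambda(\operatorname{tr}S_j+\log\det D_j-\operatorname{tr}V'_j)+\tfrac m2j^2\Lambda^2 .$$
By (11), the quantity $\log\det D_j-\operatorname{tr}V_j'$ is constant up to O(η), because the terms $2\operatorname{tr}\xi_j$ cancel. Also,
$$-\Lambda\langle Q^TJQ,\Sigma\rangle=-\Lambda^2|J|^2+\Lambda\sum_jj\operatorname{tr}S_j+\Lambda^2\sum_{i<j}(j-i)^2|\Omega_{ij}|^2+O(\Lambda\eta).$$

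Put $y_j=\beta(M_j;S_j)$. These matrices are O(1), and they vanish for the two outer blocks. Define
$$v_{ij}=y_i\Gamma_{ij}-\Gamma_{ij}y_j,\qquad\omega_{ij}=\Lambda^4(j-i)\Omega_{ij}\qquad(i<j).$$
Then $\sum_j\operatorname{tr}(y_j[B,\Omega]_{jj})=-\Lambda^{-4}\langle v,\omega\rangle$. Inserting (7) and (11) into (10), we arrive at
$$\Phi(M,V;S)=c_0+\sum_j\Phi_j(S_j)+\Lambda^{-6}\big(|\omega-v|^2-\mathcal E(y)\big)+O\big(\Lambda^{-7}(1+|\omega|^2)\big),\tag{12}$$
where $c_0$ does not depend on S.

*Step 4: comparison.* Evaluate (12) at a test matrix whose blocks minimize the $\Phi_j$, whose y maximizes $\mathcal E$ over $Y^k$, and which has ω = v. For a near-minimizer, use $|\omega|^2\le2|\omega-v|^2+O(1)$ to absorb the unbounded part of the error in (12). Comparing the two values gives
$$0\le\sum_j(\Phi_j(S_j)-\min\Phi_j)\le\Lambda^{-6}\big(\mathcal E(y)-\max_{Y^k}\mathcal E\big)+O(\Lambda^{-7}).$$
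Since both values of $\mathcal E$ are O(1), the two remaining assertions follow. □

**Lemma 7.** *Let γ be as in Proposition 3. There are δ > 0, a polynomial-time computable function $\vartheta:\mathcal S_m\to[-1,1]$, and a finite list of real matrices with the following property. For every graph of maximum degree at most three with k large, one can choose $\Gamma_{ij}$ and $h_j$ from the list, in polynomial time, so that*
$$\operatorname{cut}\big(\vartheta(\hat S_{11}),\dots,\vartheta(\hat S_{kk})\big)\ge\mathrm{mc}-\gamma k$$
*whenever $|\hat S+tI-S|\le\delta\sqrt n$ for some real t and some near-minimizer S.*

**Proof.** Let a and ρ be the center and radius of the smallest ball containing Y. By Lemma 5, the set $Y_1=\{y\in Y:|y-a|=\rho\}$ has at least two points.

There is an orthogonal projection Π such that $\Pi Y_1\Pi$ lies on a line and is not a single point. If $x^Tyx$ is nonconstant on $Y_1$ for some unit vector x, take $\Pi=xx^T$. Otherwise, the symmetric part of y is constant on $Y_1$, and we take the projection onto two coordinates whose antisymmetric entry varies.

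Write the convex hull of $\Pi Y_1\Pi$ as [a′ − e, a′ + e], with e ≠ 0. Put $p(y)=\Pi y\Pi-a'$. Let θ(y) be $\langle p(y),e\rangle/|e|^2$, truncated to [−1, 1]. On $Y_1$ we have p(y) = θ(y)e, and θ takes both values ±1 there.

Fix $b>\max_Y|p|$. By compactness, there is ϰ ≥ 3 such that
$$6b\,|p(y)-\theta(y)e|+2\varkappa(|y-a|^2-\rho^2)<\gamma|e|^2\tag{13}$$
on Y. Both (13) and |p| < b then hold on a neighborhood Y′ of Y.

Let vertex j have $d_j^-$ smaller and $d_j^+$ larger neighbors. Put $\Gamma_{ij}=\Pi$ for edges ij, and
$$\Gamma_{0j}=(\varkappa I-d_j^-\Pi)^{1/2},\qquad\Gamma_{j,k+1}=(\varkappa I-d_j^+\Pi)^{1/2}.$$
All other $\Gamma_{ij}$ are zero. The quadratic part of $\mathcal E$ is then
$$2\varkappa\sum_j|y_j|^2-2\sum_{ij\in E}\langle\Pi y_i\Pi,\Pi y_j\Pi\rangle.$$
Put $h_0=h_{k+1}=0$. Choose the other $h_j$, depending only on the degree of j, so that up to an additive constant, which we discard,
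$$\mathcal E(y)=2\varkappa\sum_{j=1}^k(|y_j-a|^2-\rho^2)-2\sum_{ij\in E}\langle p(y_i),p(y_j)\rangle .$$

Encoding a maximum cut by points of $Y_1$ gives $\max_{Y^k}\mathcal E\ge|e|^2(4\,\mathrm{mc}-2|E|)$. On the other hand, (13) gives
$$\mathcal E(y)\le|e|^2\big(4\operatorname{cut}(\theta(y_1),\dots,\theta(y_k))-2|E|+\gamma k\big)\qquad\text{on }(Y')^k.$$
For a near-minimizer, Lemma 6 and coercivity show that $S_1,\dots,S_k$ approach Z uniformly as k → ∞. Hence $y_j=\beta(S_j)\in Y'$, and
$$\operatorname{cut}(\theta(y_1),\dots,\theta(y_k))\ge\mathrm{mc}-\gamma k/4-o(1).$$

The continuous function θ∘β depends only on the traceless part of its argument. Approximate it to within γ/6, on the 1-neighborhood of Z, by a polynomial in that part with rational coefficients. Let ϑ be the truncation of this polynomial to [−1, 1]. Since ϑ is bounded and locally Lipschitz, there is b′ with $|\vartheta(T')-\vartheta(T)|\le b'|T'-T|$ for all T in that neighborhood and all T′.

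The function cut is 3/2-Lipschitz in the $\ell_1$ norm. Replacing $\theta(y_j)$ by $\vartheta(\hat S_{jj})$ therefore loses at most
$$\gamma k/4+\tfrac32b'\delta\sqrt{nk}+o(1).$$
As n ≤ 3mk, a sufficiently small δ proves the lemma. □

**Theorem 3.** *For every κ > κ\* there is δ > 0 such that, unless P = NP, neither of the following exists for Proj(κ):*

*(i) a polynomial-time algorithm that returns $\hat S$ with $|\hat S-\log X|\le\delta\sqrt n$ for some nearest point X;*

*(ii) an algorithm, polynomial in the input length and 1/ε, that returns $\hat S$ with $e^{\hat S}\in\mathcal H_W$ and $d(e^{\hat S},U)\le d(U,\mathcal H_W)+\varepsilon$.*

By Proposition 1(i), part (i) also excludes the guarantee $d(e^{\hat S},X)\le\delta\sqrt n$.

**Proof.** Given a graph, form M and V by (8) and Lemma 7. Let $U_1=(\det M)^{1/n}M^{-1}$, and let $V^0$ be the traceless part of V. Put $\Phi^0=f_{U_1}-\langle V^0,\cdot\rangle$. By (2),
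$$\Phi^0(S+tI)=\Phi^0(S)+nt^2/2\qquad(\operatorname{tr}S=0).$$
Moreover, $\Phi^0$ differs from Φ(M, V; ·) only by an additive constant and a translation along I. Thus any minimizer $S_*$ of $\Phi^0$ is traceless and, by Lemma 6, has norm O(Λ).

Put $\alpha=\Lambda^6$. Take rational U and W with
$$d(U,e^\alpha U_1)=O(\Lambda^{-16}),\qquad|W-(\alpha I-V^0)|=O(\Lambda^{-16}).\tag{14}$$
Then cond U ≤ κ for large k. By (2), whenever |S| = O(α),
$$f_U(S)+\langle W,S\rangle=\Phi^0(S)+n\alpha^2/2+O(\Lambda^{-10}).\tag{15}$$
For $t=-\langle W,S_*\rangle/\operatorname{tr}W=O(\Lambda^{-4})$, the point $e^{S_*+tI}$ lies on the boundary of $\mathcal H_W$. Comparing any nearest point $e^S$ with it in (15), we get
$$\Phi^0(S)\le\min\Phi^0+O(\Lambda^{-8}).$$
The same bound holds for an output of (ii) with $\varepsilon=\Lambda^{-16}$. In both cases, a translate along I is a near-minimizer. So Lemma 7 applies to the output of either algorithm.

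It remains to produce (14) in polynomial time. The construction involves only a fixed finite set of real numbers, namely the entries of $M_\circ$, $V_\circ$ and the list in Lemma 7. From approximations of these numbers to within $\Lambda^{-16}$, suitable U and W can be computed in polynomial time, since $e^\alpha$ has polynomially many digits.

We try all such approximations on a grid of mesh $\Lambda^{-16}$ in a fixed bounded box. This is the usual removal of logarithmic advice [18], and there are polynomially many choices. For each admissible choice, run the assumed algorithm within its time bound and compute the cut value in Lemma 7. Every value is at most mc, and a correct choice gives at least mc − γk. The largest value therefore estimates mc to within γk. By Proposition 3, P = NP. □

### 3.4. Application to the Subgradient Extragradient Rule

We read the Lipschitz hypothesis (H4) of [4] as saying that Ax and Ay differ by at most L·d(x, y) after parallel transport, for all x and y.

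**Corollary 1.** *Let A be L-Lipschitz on $\mathcal P_n$. If μL ≤ 1/4 and $d(x,\tilde z)\le1/8$, then z in (1) is unique. Unless $\mathcal H$ is the whole manifold, Algorithm 1 computes it with contraction factor less than 0.97, for every n.*

**Proof.** We may assume that n ≥ 2, that $\tilde z=I$, and that A(I) is diagonal with its extreme eigenvalues $a_1\ge a_2$ in the first two places. Consider the totally geodesic plane $\{X\oplus I_{n-2}:\det X=1\}$. A circle through I enclosing total curvature −π has length $\pi\sqrt{10}$. Transport around it reverses the component of A(I) tangent to the plane, whose norm is $(a_1-a_2)/\sqrt2$. The Lipschitz condition therefore gives $a_1-a_2\le\pi\sqrt5\,L$.

The projected point is $U=x^{1/2}e^{-\mu A(I)}x^{1/2}$. Hence
$$\log\operatorname{cond}U\le\sqrt2\,d(x,I)+\pi\sqrt5\,\mu L<\log7,$$
and Theorem 2(i) applies. □

The algorithms of [4] allow an arbitrary initial step size. Without a restriction on μL, the special form of (1) excludes none of the instances above.

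**Proposition 4.** *For every U ≠ I and W ≠ 0, projection of U onto $\mathcal H_W$ is the last line of (1) for C = {I}, x = U, μ = 1 and some monotone, globally Lipschitz vector field A.*

**Proof.** Put $\xi=\log U-tW$ and $X=U^{1/2}e^{-2\xi}U^{1/2}$. At t = 0 we have $X=U^{-1}$. So 0 < d(I, X) < d(U, X) for small t > 0.

Choose a smooth convex function χ that vanishes up to d(I, X) and has slope |ξ| from d(U, X) onward. Let A be the gradient of χ(d(·, X)). It is monotone by convexity, and it is Lipschitz by Proposition 1(ii). Moreover, A(I) = 0, and A(U) is represented by ξ. Thus $\tilde z=I$, the normal in (1) is tW, and the projected point is U. □

We leave open the numerical value of κ\* and the complexity of locating the nearest point at κ = κ\*.
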